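# Comparing Frames, Sampling Noise: Stationary Bradley–Terry World Models Keep Only O(log K) Nats of a Noisy Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model can be trained by sampling $K$ candidate outcomes, asking an oracle which is nearest to the real one, and fitting the answer with the Bradley–Terry (BT) loss. Recent work shows, on three outcomes, that this update has a biased stationary law. We determine how large the failure becomes when an outcome is a frame of $L$ tokens. We assume that the model has one free logit per frame and samples its own candidates, that the distance is a sum of bounded token metrics, and that every token carries independent noise at a fixed positive rate. Then every stationary law lies within $O(\log K)$ nats of the uniform law in Kullback–Leibler divergence. The constant depends only on the alphabet size, the metric bound and the noise rate. For one binary product law, every stationary law attains this order, for all $K$ between a large constant and $e^{cL}$. Unless $K$ is exponential in $L$, the token accuracy of stationary samples therefore tends to chance, and a planner can mistake an almost impossible event for an almost certain one. For fixed $K$, removing repeated candidates does not help.

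## 1 Introduction

Comparison feedback offers a way to correct a world model without showing it the true next state. RENEW samples futures from the model, selects the one with the smallest summed $L_1$ error, and trains the model's likelihood on that choice (Bhamidipaty et al., 2026). Its loss is the pairwise objective of Bradley & Terry (1952).

Anonymous (2027) showed that this rule is biased even with an exact oracle. With two model-sampled candidates and true law $(a,1-2a,a)$, its symmetric stationary law overstates the central outcome by $2a^2/(1+a)<1/3$. That error flips a planner's action within a corresponding band of rewards. The same work identifies repeated candidates as a source of bias, and equalizing their counts removes most of the damage in its token-level Atari experiments. These findings leave room for the hope that BT fits a useful, if distorted, law. An oracle such as RENEW's, however, compares whole frames.

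> **Research Question**
>
> When the oracle compares frames of many tokens, how much of the true law can a stationary BT model retain?

We prove that it retains almost none when every token is slightly noisy. We keep the loss, the tie rule and the unrestricted softmax model of Anonymous (2027), and use an additive metric on frames. The true law can be $\Theta(L)$ nats from uniform noise, but every stationary law is within $O(\log K)$ nats of it. For scale, choosing one of $K$ uniformly random frames by any rule gives a law within $\log K$ nats of uniform. A stationary model, with unlimited feedback, obeys the same bound up to a constant factor.

Our contributions in this setting are the following.

- We bound every stationary law, for all bank sizes and batch sizes, with no symmetry assumption. The bound survives any bounded reweighting of the comparisons (Theorem 4.1).
- We prove a matching lower bound for a binary product law, for $K$ between a large constant and $e^{cL}$ (Theorem 4.3).
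- We show that the fitting and decision gaps can both become maximal. The total variation error tends to one, and the band of wrong decisions fills its whole possible range (Corollary 4.4).

## 2 Related Work

**World models.** The closest result is the three-outcome analysis of Anonymous (2027). Shi et al. (2026) study a task with twelve outcomes. They compute the BT optimum for a given candidate law and find that training moves 33 to 43 percentage points of probability onto outcomes outside the reference support. We treat exponentially many outcomes and a candidate law that changes with the model.

**Comparison feedback.** When preferences depend on a hidden variable, BT with uniformly drawn pairs orders alternatives by Borda count (Siththaranjan et al., 2024). Under misspecification, its solution depends on the sampling law (Chen et al., 2026). Pukdee et al. (2026) study the rewards learned from best-of-$N$ data drawn from a base distribution. A logarithmic divergence bound is known for a single round of best-of-$K$ selection (Beirami et al., 2024), but it does not control fixed points of repeated training. To our knowledge, no earlier work bounds the information in all stationary laws of this update.

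**Isoperimetry.** Our proof borrows three techniques. Lemma A.3 adapts the influence argument for polytopes of Kane (2014) and O'Donnell et al. (2019). Lemma A.4 is the standard passage from a log-Sobolev inequality to vertex expansion (see Bobkov et al., 2000). We also use the entropy proof of edge isoperimetry (see Boucheron et al., 2013). The new step shows that BT stationarity forces a level set of the model to expand slowly.

## 3 Problem Setup

**Outcomes and predictions.** Fix a context. An outcome is a *frame* in $\mathcal Y=[q]^L$, with $q\ge2$, and $u$ is the uniform law on $\mathcal Y$. The environment draws $Y\sim p$. The model is any law $r$ with full support, with logits $z_x=\log(r(x)/u(x))$. Logarithms are natural, and $\sigma(a)=1/(1+e^{-a})$.

**Definition 3.1 (Noisy law).** *For $0<\eta\le1/q$, the law $p$ is $\eta$-noisy if it is a mixture of product laws in each of which every token takes every symbol with probability at least $\eta$.*

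For example, draw a frame from any law, and then replace each token by a uniform symbol independently with probability $q\eta$. The frame may have arbitrary correlations before the noise is added.

**What the oracle reveals.** The distance is $d(x,y)=\sum_jd_j(x_j,y_j)$. Each $d_j$ is a metric on $[q]$ whose nonzero values lie in $[1,D]$, for an integer $D$. This covers Hamming distance and $L_1$ distance on integer symbols.

A bank consists of $K\ge2$ independent draws from $r$, independent of $Y$. The nearest frame wins and is compared with every copy of every other frame in the bank. The query is discarded if distinct frames tie for nearest or all candidates coincide.

**Pairwise Bradley–Terry loss.** In a batch of $B$ independent queries, let $N_{bxy}$ count the wins of $x$ over $y$ in query $b$, and let $V_b=\sum_{x\ne y}N_{bxy}$. For an offset $\epsilon\ge0$, the loss is

$$\mathcal L_B(z)=\frac{\sum_b\sum_{x\ne y}N_{bxy}\log(1+e^{z_y-z_x})}{\sum_bV_b+\epsilon},$$

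with $0/0=0$. Its expected pair weights are $A_{xy}=\mathbb E\big[\sum_bN_{bxy}/(\sum_bV_b+\epsilon)\big]$. They depend on $r$, but the update does not differentiate through them.

**Definition 3.2 (Stationary law).** *The law $r$ is stationary if its expected update vanishes, that is,*

$$\sum_{y\ne x}A_{xy}\,\sigma(z_y-z_x)=\sum_{y\ne x}A_{yx}\,\sigma(z_x-z_y)\qquad\text{for every }x.\tag{1}$$

*For $\Gamma\ge1$, it is $\Gamma$-stationary if (1) holds after each $A_{xy}$ is multiplied by some factor in $[1/\Gamma,\Gamma]$.*

A stationary law exists for every noisy $p$ (Section A.1). Balanced BT, which counts each distinct loser once, divides each positive $N_{bxy}$ and $V_b$ by a factor in $[1,K]$. Its stationary laws are therefore $K$-stationary.

## 4 How Large the Gaps Become

> **Key Findings** (under the assumptions of Section 3, for noisy $p$)
>
> - **What does BT retain?** At most $O(\log K)$ nats beyond uniform noise, however long the frame is (Section 4.1).
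> - **Can the bound be improved?** In general, only in its constant (Section 4.2).
> - **How wrong can decisions be?** A probability tending to zero can be fitted as one tending to one (Section 4.3).

### 4.1 Fitting Gap: Bradley–Terry Fits Almost Pure Noise

**Theorem 4.1 (Logarithmic capacity).** *There are $\theta,C>0$, depending only on $q,D,\eta,\Gamma$, with the following property. For all $L\ge1$, $K\ge2$, $B\ge1$, $\epsilon\ge0$ and every $\eta$-noisy $p$, every $\Gamma$-stationary law satisfies*

$$\mathrm{KL}(r\|u)\le\frac1\theta\log\mathbb E_r\big[(r/u)^\theta\big]\le C\log K.\tag{2}$$

*(Proof in Section A.4.)*

The cause is the oracle's weak response to any single token. Against distant competitors, changing a few tokens of a candidate barely changes how often it wins or loses. We show that stationarity then forces the changed frame to have a comparable probability. A small set of frames has far more nearby frames than members, so the model cannot keep its mass on a small set.

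**Corollary 4.2 (Lost prediction).** *In the setting of Theorem 4.1:*

1. *Every event $E$ satisfies $r(E)\le(K^Cu(E))^{\theta/(1+\theta)}$.*
2. *A sample from $r$ matches any given frame on an expected fraction of at most $1/q+\sqrt{C\log K/(2L)}$ of its tokens.*
3. *The excess negative log-likelihood satisfies $\mathrm{KL}(p\|r)\ge\frac{\theta}{1+\theta}\big(\mathrm{KL}(p\|u)-C\log K\big)$.*

*(Proof in Section A.5.)*

Suppose, for instance, that the next frame is a fixed binary image with each pixel flipped independently with probability $0.01$. If $\log K=o(L)$, the pixel accuracy of stationary samples tends to $50\%$. Multiplicity cannot explain this, since by part 1 a repeated candidate is exponentially unlikely. For fixed $K$, taking $\Gamma=K$ gives the same limit for Balanced BT.

The answers themselves are informative. Let $p=\mathrm{Bernoulli}(a)^{\otimes L}$, use Hamming distance, and draw two uniform candidates. Record the sign of the loser's number of ones minus the winner's, or zero for a discarded query. By the bivariate central limit theorem, its mean tends to $\frac2\pi\arcsin(1-2a)$. For long frames, a number of answers independent of $L$ thus estimates $a$ to any fixed accuracy.

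### 4.2 Sharpness: The Logarithm Is Attained

**Theorem 4.3 (Matching lower bound).** *Let $\mathcal Y=\{0,1\}^L$ with Hamming distance, and let $p=\mathrm{Bernoulli}(1/4)^{\otimes L}$. There are absolute constants $c,C,K_0>0$ such that, for $K_0\le K\le e^{cL}$ and all $B,\epsilon$, every stationary law satisfies*

$$c\log K\le\mathrm{KL}(r\|u)\le C\log K.$$

*(Proof in Section B.)*

More candidates do move the model away from noise. In this range, retaining $I$ nats takes $e^{\Theta(I)}$ candidates per query.

### 4.3 Decision Gap: Every Nontrivial Threshold Flips

Consider the control task of Anonymous (2027, Section 4.3), with discount $\gamma\in(0,1)$. The safe action pays $R_{\rm safe}$ and stops. The risky action pays $R_{\rm risk}>0$ and repeats the state when a continuation event occurs. If that event has probability $s$, always taking the risky action has value $R_{\rm risk}/(1-\gamma s)$. Two models can thus have opposite strict preferences only if

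$$R_{\rm risk}<R_{\rm safe}<R_{\rm risk}/(1-\gamma).\tag{3}$$

**Corollary 4.4 (Maximal decision flip).** *Fix $0<\eta\le1/4$, and let $p=\mathrm{Bernoulli}(\eta)^{\otimes L}$ with Hamming distance. Let the task continue when more than $3L/8$ tokens are ones. Suppose $L\to\infty$ and $\log K=o(L)$. The continuation probability tends to $0$ under $p$, and to $1$ uniformly over stationary laws. Hence $\mathrm{TV}(p,r)\to1$. For any fixed rewards satisfying (3), eventually the safe action is optimal and every stationary model chooses the risky one. (Proof in Section A.5.)*

## 5 Conclusion

On noisy frames compared by an additive metric, a stationary unrestricted BT model retains only $O(\log K)$ nats, and this order is sharp. Larger batches and bounded reweighting of the comparisons do not lift the limit.

The results concern stationary laws and do not assert that training converges. They need noise in every token, and their constants are large. They do not cover restricted neural architectures, frozen banks or squared distances, so they make no claim about the experiments of Anonymous (2027).

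## A Proofs for the Upper Bound

*Neighbors* are frames that differ in exactly one token. Balls use Hamming distance, and $E_\rho$ is the set of frames within Hamming distance $\rho$ of a set $E$.

### A.1 Forces on a Logit and Existence

Write $x\succ F$ if $d(x,Y)<d(a,Y)$ for every $a\in F$ other than $x$. Let $R$ be a list of $K-2$ independent draws from $r$, and let $\mu$ be one plus the number of copies of $x$ in $R$. Put

$$h(n)=\mathbb E\Big[\Big(n+\sum_{b=2}^BV_b+\epsilon\Big)^{-1}\Big],\qquad\omega(x,R)=\frac{h(K-\mu)}{\mu\,h(K-1)}.$$

The function $h(n)$ decreases, $nh(n)$ does not decrease, and $\mu(K-\mu)\ge K-1$. Hence $1/K\le\omega\le1$, and $\omega(x,R)=1$ when $x\notin R$. In particular, a frame strictly closer to $Y$ than every member of $R$ has weight one. Define

$$M(x,y)=\mathbb E\big[\omega(x,R)\mathbf 1\{x\succ R\cup\{y\}\}\big],\qquad W(x)=M(x,x)\le1.$$

For $x\ne y$, summing over ordered pairs of slots and dividing by the number of copies of the winner gives

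$$A_{xy}=BK(K-1)h(K-1)\,r(x)r(y)M(x,y).$$

The upward and downward forces on $x$ at a trial logit $s$ are

$$U^+(x,s)=\sum_yr(y)M(x,y)\sigma(z_y-s),\qquad U^-(x,s)=\sum_yr(y)M(y,x)\sigma(s-z_y).$$

Both are positive. The first strictly decreases in $s$ and the second strictly increases. Their terms with $y=x$ agree at $s=z_x$, so (1) says that $U^+(x,z_x)=U^-(x,z_x)$ for all $x$.

For a $\Gamma$-stationary law, insert the reweighting factors into $M$, with factor one on the diagonal. This gives monotone forces $\tilde U^\pm$ that balance at $z_x$ and lie within a factor $\Gamma$ of $U^\pm$.

**Existence.** The event $Y=x$ shows that $M(x,y)\ge m_0:=\eta^L/K$. For any $r$, let $s_x$ be the unique solution of $U^+(x,s)=U^-(x,s)$. Then $\Psi(s)=\sum_yr(y)\sigma(s-z_y)$ lies in $[m_0/2,1-m_0/2]$ at $s_x$. Since $\Psi(s)\le e^s$ and $1-\Psi(s)\le q^Le^{-s}$, all $s_x$ lie in a bounded interval independent of $r$.

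The continuous map $r\mapsto\mathrm{softmax}(s)$ therefore takes values in a compact convex set of positive laws. Brouwer's theorem gives a fixed point, where $s_x=z_x+b$ for a constant $b$. The identity $\sum_xr(x)(U^+-U^-)(x,z_x)=0$ and strict monotonicity force $b=0$. ∎

### A.2 Nearby Frames Feel Similar Forces

Fix a frame $w$ and write $\Delta_x=d(x,Y)-d(w,Y)$. Call an event *$w$-monotone* if replacing any $Y_j$ by $w_j$ preserves it. By the triangle inequality, such a replacement never decreases $\Delta_x$. Thus $\{w\succ F\}$ is $w$-monotone.

**Lemma A.1 (Near ties).** *If $Q$ is $w$-monotone and $x\ne w$, then*

$$p(Q,\ \Delta_x\ge-D)\le C_0\,p(Q,\ \Delta_x>0),\qquad C_0=\big((2D+1)/\eta\big)^{2D+1}.$$

*Proof.* Each position where $x$ and $w$ differ contributes at least $-D$ to $\Delta_x$, and contributes at least $1$ when $Y_j=w_j$. If $\Delta_x\le0$, at least a fraction $1/(2D+1)$ of these positions contribute at most $1/2$.

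Choose one of the differing positions uniformly and set $Y_j=w_j$. Do this $2D+1$ times independently. While $\Delta_x\le0$, each step raises it by at least $1/2$ with probability at least $1/(2D+1)$. So any point of the left event ends in the right event with probability at least $(2D+1)^{-(2D+1)}$. In each product component of $p$, the modified frame has law at most $\eta^{-(2D+1)}$ times the original law. The claim follows. ∎

Set $\alpha=\eta/(8q)\le1/32$. By Chernoff's bound, $Y$ differs from a given $x$ in at least $\eta L/2$ tokens, except with probability $e^{-\eta L/8}$. Outside this exception,

$$\text{at least a fraction }4\alpha\text{ of the neighbors of }x\text{ are strictly closer to }Y\text{ than }x\text{ is.}\tag{4}$$

**Lemma A.2 (One token).** *For all frames $x,y$ and all $s$:*

- *(a) $M(y,x)\le W(y)\le C_0\,(M(x,y)+M(y,x))$.*
- *(b) Every neighbor $x'$ of $x$ has $U^-(x',s)\le C_0U^-(x,s)$.*
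- *(c) If $U^+(x,s)\ge2e^{-\eta L/8}$, at least a fraction $\alpha$ of the neighbors have $U^+(x',s)\ge\alpha U^+(x,s)$.*

*Proof.* (a) The first inequality and the case $x=y$ are immediate. Otherwise split the event $y\succ R$ in two. If $x$ is strictly closer than $y$, then $x\succ R\cup\{y\}$ with weight one, so this part contributes at most $M(x,y)$. Lemma A.1 with $w=y$, applied for each $R$, bounds the rest by $C_0M(y,x)$.

(b) If $y\succ R\cup\{x'\}$, then $y\succ R$ and $d(y,Y)\le d(x,Y)+D$. For $y\ne x$, Lemma A.1 gives $M(y,x')\le C_0M(y,x)$. For $y=x$, use $M(x,x')\le M(x,x)$.

(c) Let $H(x')$ be the part of the expectation $U^+(x,s)$ on which $x'$ is strictly closer than $x$. On that part $x'$ wins with weight one, so $H(x')\le\min\{U^+(x,s),U^+(x',s)\}$. By (4), the average of $H$ over neighbors is at least $4\alpha(U^+(x,s)-e^{-\eta L/8})\ge2\alpha U^+(x,s)$. Hence $H\ge\alpha U^+(x,s)$ on at least a fraction $\alpha$ of them. ∎

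When all competitors are far away, many tokens can be changed at the same cost.

**Lemma A.3 (Many tokens).** *For $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$ and $\eta$, such that the following holds. Let $\Lambda\ge\max\{1,\log K\}$ and $\lambda=C_\delta\sqrt{\Lambda/L}\le1/2$. Call $x$ isolated if its open ball of radius $\delta L$ has $r$-mass at most $e^{-2\Lambda}$. If $x$ is isolated, $\rho\ge1$ is an integer and $x'\in\{x\}_\rho$, then*

$$U^+(x',s)\ge e^{-4D\lambda\rho}\,U^+(x,s)-2e^{-\Lambda},\tag{5}$$

$$U^-(x',s)\le U^-_\rho(x,s)\le e^{4D\lambda\rho}\big(U^-(x,s)+2e^{-\Lambda}\big).\tag{6}$$

*Here $U^-_\rho(x,s)=\mathbb E\big[\sigma(s-z_y)\,\omega(y,R)\,\mathbf 1\{y\succ R,\ d(y,Y)\le d(x,Y)+D\rho\}\big]$, with $y\sim r$.*

*Proof.* Let $Q$ be $w$-monotone. Let $F$ be a nonempty set of at most $K$ frames, each differing from $w$ in at least $\delta L$ tokens. Put $P_b=Q\cap\{\min_{a\in F}\Delta_a>b\}$ and $\varphi(b)=p(P_b)$. We claim that

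$$\varphi(b)-\varphi(b+1)\le\lambda\big(\varphi(b)+e^{-\Lambda}\big).\tag{7}$$

By linearity we may assume that $p$ is a product law. Let $I_j=\mathbf 1\{Y_j=w_j\}$ and $Z=\sum_j(I_j-\mathbb EI_j)$, and let $Y^{(j)}$ be $Y$ with token $j$ resampled. Then

$$\mathbb E[\mathbf 1_{P_b}Z]=\sum_j\mathbb E\big[I_j\big(\mathbf 1_{P_b}(Y)-\mathbf 1_{P_b}(Y^{(j)})\big)\big],$$

and every integrand is nonnegative by monotonicity.

Except with probability $Ke^{-\eta\delta L/8}$, each $a\in F$ has at least $\eta\delta L/2$ positions with $Y_j=w_j\ne a_j$. Suppose $Y\in P_b\setminus P_{b+1}$, and take $a$ with $\Delta_a\le b+1$. Resampling such a position gives $a_j$ with probability at least $\eta$. This lowers $\Delta_a$ by at least $2$, so the frame leaves $P_b$. Therefore

$$\tfrac12\eta^2\delta L\big(\varphi(b)-\varphi(b+1)-Ke^{-\eta\delta L/8}\big)\le\mathbb E[\mathbf 1_{P_b}Z].$$

Hoeffding's inequality bounds the right side by

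$$\sqrt{\Lambda L}\,\varphi(b)+\mathbb E(Z-\sqrt{\Lambda L})_+\le\sqrt{\Lambda L}\,\big(\varphi(b)+e^{-\Lambda}\big).$$

For large $C_\delta$, the condition $\lambda\le1/2$ gives $\Lambda\le\eta\delta L/32$. Then $Ke^{-\eta\delta L/8}\le e^{-\Lambda}e^{-\eta\delta L/16}\le4e^{-\Lambda}/\sqrt{\eta\delta L}$. This proves (7). Iterating it gives, for integers $k\ge0$,

$$\varphi(b)+e^{-\Lambda}\le e^{2\lambda k}\big(\varphi(b+k)+e^{-\Lambda}\big).\tag{8}$$

For (5), all of $F=R\cup\{y\}$ lies outside the ball around $x$, except with probability $Ke^{-2\Lambda}\le e^{-\Lambda}$. Apply (8) with $w=x$, $Q=\mathcal Y$, $b=0$ and $k=D\rho$. On $P_k$, the frame $x'$ is strictly closer than all of $F$ and wins with weight one. Multiply by $\sigma(z_y-s)$ and average.

The first inequality of (6) follows from $d(x',Y)\le d(x,Y)+D\rho$. For the second, frames $y$ inside the ball contribute at most $e^{-2\Lambda}$. For the others, apply (8) with $w=y$, $Q=\{y\succ R\}$, $F=\{x\}$ and $k=-b=D\rho+1\le2D\rho$. ∎

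**Lemma A.4 (Expansion).** *There is $C_1=C_1(\eta)$ such that, for every product law $\nu$ with all token probabilities at least $\eta$, every nonempty $E$ and every integer $\rho\ge1$,*

$$\nu(E)\log\frac1{\nu(E_\rho)}\le\frac{C_1L}{\rho^2}\,\nu(E_\rho).$$

*Proof.* Such laws satisfy the log-Sobolev inequality

$$\mathrm{Ent}_\nu(\psi^2)\le C_1\sum_j\mathbb E\big(\psi(X)-\psi(X^{(j)})\big)^2,$$

where $X\sim\nu$ and $X^{(j)}$ resamples token $j$ (Diaconis & Saloff-Coste, 1996). Take $\psi=(1-\mathrm{dist}(\cdot,E)/\rho)_+$, with Hamming distance. Jensen's inequality bounds the entropy below by $\nu(E)\log(1/\nu(E_\rho))$. Each term of the sum is at most $\rho^{-2}\nu(E_\rho)$. ∎

### A.3 Consequences of Stationarity

Define the smoothed mass near level $s$, its counterpart for winners, and the total winning mass:

$$g(s)=\sum_yr(y)e^{-|z_y-s|},\qquad f(s)=\sum_yr(y)W(y)e^{-|z_y-s|},\qquad v=\sum_yr(y)W(y).$$

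**Lemma A.5 (Balance).** *Let $r$ be $\Gamma$-stationary, and put $c_1=1/(4C_0\Gamma^2)$.*

- *(a) If $U^+(x,s)>\Gamma^2U^-(x,s)$, then $z_x>s$.*
- *(b) If $s\le z_x$, then $U^+(x,s)\ge c_1\int_s^{z_x}f(\tau)\,d\tau$.*
- *(c) If $S\subseteq\{z\ge s\}$, then $\sum_{x\in S}r(x)U^-(x,s)\le f(s)\big(2\Gamma^2g(s)+r(S)\big)$.*
- *(d) If $e^{-\eta L/8}\le1/(4K^2)$, then $v\ge\alpha^2/(8\Gamma^2K^4)$.*

*Proof.* (a) The hypothesis gives $\tilde U^+(x,s)>\tilde U^-(x,s)$. Their difference decreases in $s$ and vanishes at $z_x$.

(b) By Lemma A.2(a) and $\sigma'(a)\ge e^{-|a|}/4$, the derivative of $\tilde U^--\tilde U^+$ at $\tau$ is at least $f(\tau)/(4C_0\Gamma)$. Integrate from $s$ to $z_x$, and use $U^+\ge\tilde U^+/\Gamma$.

(c) Multiply the balance equation at $x$ by $r(x)$ and sum over $\{z\ge s\}$. Pairs inside this set cancel. A crossing pair with $z_y<s\le z_x$ has $\sigma(z_x-z_y)\ge1/2$ and $\sigma(z_y-z_x)\le e^{z_y-s}e^{s-z_x}$. Hence

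$$\sum_{z_y<s\le z_x}r(x)r(y)M(y,x)\le2\Gamma^2\sum_{z_y<s\le z_x}r(x)W(x)e^{s-z_x}\,r(y)e^{z_y-s}\le2\Gamma^2f(s)g(s).$$

This bounds the terms with $z_y<s$. The terms with $z_y\ge s$ contribute at most $f(s)$ to each $U^-(x,s)$.

(d) Draw a bank $X_1,\dots,X_K$. Suppose that, with probability at least $1/2$, exactly one distinct frame is nearest. By symmetry, $X_1\succ\{X_2,\dots,X_K\}$ with probability at least $1/(2K)$. Since $\omega\ge1/K$, we get $v\ge1/(2K^2)$.

Otherwise ties have probability at least $1/2$. By symmetry, with probability at least $1/(2K^2)$, both $X_1$ and $X_2$ are nearest and $r(X_2)\ge r(X_1)$. Let $X'$ be a uniform neighbor of $X_1$, and put $b=\alpha/(2K^2)$. By (4), with probability at least $2b$ this event occurs and $X'$ is strictly closer than $X_1$.

The neighbor graph is regular, so $\mathbb E[r(X')/r(X_1)]=1$ and $\Pr(r(X')>r(X_1)/b)\le b$. With probability at least $b$, therefore, $X'$ beats $X_2,\dots,X_K$ with weight one and $\sigma(z_{X_2}-z_{X'})\ge b/2$. Since $X'$ is independent of $X_2,\dots,X_K,Y$,

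$$b^2/2\le\mathbb E\,U^+(X',z_{X'})\le\Gamma^2\,\mathbb E\,U^-(X',z_{X'})\le\Gamma^2v.\qquad∎$$

### A.4 Proof of Theorem 4.1

**Constants.** Fix an integer $J$ with $\alpha c_1J>162C_0\Gamma^4$. In particular, $c_1J>5000\Gamma^4$. Put $\beta=\alpha\log2/(120e^J)$. Choose $\delta>0$ so that, for every $L$, balls of radius $2\delta L$ contain at most $e^{\beta L}$ frames. We next take $\kappa\le1/J$ sufficiently small, and finally $C_*$ sufficiently large. All these choices depend only on $q,D,\eta,\Gamma$.

For integers $k$, let $a_k=r\{k\le z<k+1\}$. Let $t$ maximize $a_ke^{\kappa k}$, and put $S=\{t\le z<t+1\}$. Then

$$a_k\le a_te^{\kappa(t-k)}\qquad\text{for all }k.\tag{9}$$

It suffices to prove $t\le C_*\log K$. Indeed, with $\theta=\kappa/2$, inequality (9) then gives

$$\mathbb E_re^{\theta z}\le1+K^{\kappa C_*}\sum_{k\ge0}e^{\theta(1-k)}.$$

This yields the second inequality of (2), since $K\ge2$. The first is Jensen's inequality.

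Suppose instead that $t>C_*\log K$, and set $\Lambda=2\kappa t$. Since $t\le L\log q$, our choice of $\kappa$ ensures

$$\Lambda\le\min\{\eta L/32,\ \beta L/2\},\qquad\lambda=C_\delta\sqrt{\Lambda/L}\le1/(8D).$$

Our choice of $C_*$ ensures that $\Lambda\ge\max\{1,\log K\}$ and that $L$ exceeds any required constant. In particular, Lemma A.5(d) applies.

**Step 1: winners are not too rare near level $t$.** Put $s=t-J$ and $f_*=\min_{[s,t]}f$. We show that $f_*\ge e^{-\Lambda}$.

Since $r\{z<-1\}\le1/e$, summing (9) over $k\ge-1$ gives $a_t\ge\kappa e^{-\kappa t}/8$. For $i=\lceil\kappa^{-1}\log(4/(\kappa v))\rceil$, inequality (9) also gives $r\{z\ge t+i\}\le v/2$. By Lemma A.2(a),

$$\frac{a_tv}{2}\le C_0\sum_{x\in S}\ \sum_{z_y<t+i}r(x)r(y)\big(M(x,y)+M(y,x)\big).$$

The terms with $M(x,y)$ sum to at most $ef(t)$. For the others, $\sigma(t-z_y)\ge e^{-i}/2$, so Lemma A.5(c) bounds their sum by $6\Gamma^2e^if(t)$. Also $\log f$ is $1$-Lipschitz. Lemma A.5(d) now gives

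$$f_*\ge e^{-J}f(t)\ge\frac{a_t\,v\,e^{-i-J}}{18C_0\Gamma^2}\ge e^{-\kappa t}K^{-C_2},$$

where $C_2$ does not depend on $C_*$. Taking $C_*\ge C_2/\kappa$ proves the claim.

**Step 2: half of the level is pushed strongly above $s$.** For $\tau\in[s,t]$, inequality (9) and $\kappa J\le1$ give

$$g(\tau)\le e^2a_t\sum_ke^{-|k-\tau|/2}\le40a_t.$$

Apply Lemma A.5(c) at a point of $[s,t]$ where $f=f_*$. Since $U^-$ increases with the trial logit, $\sum_{x\in S}r(x)U^-(x,s)\le81\Gamma^2a_tf_*$. Markov's inequality and Lemma A.5(b) give a set $G\subseteq S$ with $r(G)\ge a_t/2$ on which

$$U^-(x,s)\le162\Gamma^2f_*,\qquad U^+(x,s)\ge c_1Jf_*.\tag{10}$$

Let $H=\{z\ge s\}\supseteq G$. By (9), $u(H)\le\sum_{k\ge s}a_ke^{-k}\le5a_te^{J-t}$. Also $u(G)\ge a_te^{-t-1}/2$. Thus

$$|H|\le30e^J|G|,\qquad\log(1/u(H))\ge t-J-2.\tag{11}$$

**Step 3: half of $G$ is isolated.** For $x\in G$, Step 1 and (10) give $U^+(x,s)\ge2e^{-\eta L/8}$. By Lemma A.2(b,c), at least a fraction $\alpha$ of its neighbors satisfy

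$$U^+(x',s)\ge\alpha c_1Jf_*>162C_0\Gamma^4f_*\ge\Gamma^2U^-(x',s).$$

These neighbors lie in $H$ by Lemma A.5(a). So every $x\in G$ has neighbors in $H$ along at least $\alpha L$ positions. For $X$ uniform on $H$, the chain rule for Shannon entropy $\mathsf H$ gives

$$\log|H|\ge\sum_j\mathsf H(X_j\mid X_{-j})\ge\alpha L\log2\cdot\frac{|G|}{|H|}\ge4\beta L.$$

As $L$ is large, (11) yields $|G|\ge2e^{2\beta L}$.

Now choose a maximal family of non-isolated frames at pairwise Hamming distance at least $2\delta L$. Their open balls of radius $\delta L$ are disjoint, and each has mass above $e^{-2\Lambda}$. The family therefore has at most $e^{2\Lambda}$ members. By maximality, there are at most $e^{2\Lambda+\beta L}\le e^{2\beta L}$ non-isolated frames. The isolated part $G'$ of $G$ thus has $|G'|\ge|G|/2$.

**Step 4: $G'$ expands too slowly.** Let $\rho=\lfloor1/(4D\lambda)\rfloor\ge1/(8D\lambda)$. For $x'\in G'_\rho$, Lemma A.3, Step 1 and (10) give

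$$U^+(x',s)\ge(c_1J/e-2)f_*>e\,\Gamma^2(162\Gamma^2+2)f_*\ge\Gamma^2U^-(x',s).$$

Hence $G'_\rho\subseteq H$. Lemma A.4 with $\nu=u$, together with (11), gives

$$t-J-2\le\frac{C_1L}{\rho^2}\cdot60e^J\le7680\,e^JC_1D^2C_\delta^2\cdot\kappa t.$$

The coefficient of $\kappa t$ does not depend on $\kappa$. For sufficiently small $\kappa$, the right side is at most $t/2$, so $t\le2J+4$. This contradicts $t>C_*\log K$ for large $C_*$. ∎

### A.5 Prediction and Control Consequences

*Proof of Corollary 4.2.* Part 1 is Hölder's inequality for $r(E)=\mathbb E_u[\mathbf 1_Ee^z]$, using $\mathbb E_ue^{(1+\theta)z}\le K^{\theta C}$.

For part 2, the divergences of the token marginals from uniform sum to at most $\mathrm{KL}(r\|u)$. Apply Pinsker's inequality to each token, and then Cauchy–Schwarz.

For part 3, Jensen's inequality gives

$$\theta\,\mathbb E_pz-\mathrm{KL}(p\|r)=\mathbb E_p\log\frac{re^{\theta z}}{p}\le\theta C\log K.$$

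Substitute $\mathbb E_pz=\mathrm{KL}(p\|u)-\mathrm{KL}(p\|r)$. ∎

*Proof of Corollary 4.4.* By Hoeffding's inequality, continuation has $p$-probability at most $e^{-L/32}$, and stopping has $u$-probability at most $e^{-L/32}$. By part 1 of Corollary 4.2, the $r$-probability of stopping tends to zero. The true and modeled risky values therefore tend to the two endpoints of (3). ∎

## B Proof of the Lower Bound

The upper bound in Theorem 4.3 is Theorem 4.1. For the lower bound, take $\Gamma=D=1$ and $\eta=\delta=1/4$, and write $\ell=\log K$. Suppose that $\mathrm{KL}(r\|u)\le\varepsilon\ell$. We derive a contradiction when $\varepsilon$, $1/K$ and $\ell/L$ are all below a sufficiently small absolute constant.

### B.1 Typical Frames

Let $|x|$ be the number of ones in $x$. Put $U_x=U^+(x,z_x)=U^-(x,z_x)$ and $\xi=2\sqrt{(\varepsilon\ell+1)L}\le L/8$. We claim that, for $\Lambda=C_3\ell$ with an absolute $C_3\ge1$, there is a set $T$ with $r(T)\ge1/2$ whose members satisfy:

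1. $|x|\ge L/2-\xi$.
2. $U_x\ge8e^{-\Lambda}$.
3. $x$ is isolated.
4. $\Pr_R\big(p(x\succ R)>K^{-1/4}\big)\le e^{-\Lambda}$.

Property 1 fails on a set $E$ with $u(E)\le e^{-8(\varepsilon\ell+1)}$. By data processing, $r(E)\le(\mathrm{KL}(r\|u)+\log2)/\log(1/u(E))\le1/8$.

For property 2, Lemma A.2(a) gives $U_x\ge f(z_x)/(4C_0)$. We have $r\{z<-b\}\le e^{-b}$ and, by (2), $r\{z>b\}\le K^{\theta C}e^{-\theta b}$. By Lemma A.5(d), some $b=O(\ell)$ therefore satisfies $r\{|z|>b\}\le\min\{v/2,1/8\}$. When $|z_x|\le b$, we get $f(z_x)\ge e^{-2b}v/2$. This fixes $C_3$.

Property 3 holds for every frame, by part 1 of Corollary 4.2, because a ball of radius $L/4$ has uniform mass at most $e^{-L/8}$. In particular, $\max r\le K^{-2}$.

For property 4, let $R_0$ consist of $m=\lfloor\sqrt K\rfloor$ draws from $r$. For $x\sim r$, symmetry gives $\Pr(x\succ R_0)\le1/(m+1)+m\max r\le2K^{-1/2}$. Outside a set of $r$-mass $1/8$, therefore, $\mathbb E_{R_0}\,p(x\succ R_0)\le16K^{-1/2}$. For such $x$, we have $p(x\succ R_0)\le K^{-1/4}$ with probability at least $1/2$. The list $R$ contains at least $\sqrt K/2$ disjoint groups of size $m$, and $2^{-\sqrt K/2}\le e^{-\Lambda}$. This proves the claim.

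### B.2 Moving toward the Mode Raises the Probability

Set $A=48\cdot81$, $k=\lceil\sqrt{8AC_1L/\ell}\,\rceil$ and $\rho=12k$. Fix $x\in T$, and form $x'$ by changing a uniformly random set of $\rho$ of its ones to zeros.

Call $Y$ *regular* if it is zero on at least two thirds of the ones of $x$. Since $|x|\ge L/3$, this fails with probability at most $e^{-L/216}\le e^{-\Lambda}$. For regular $Y$, the *gain* $d(x,Y)-d(x',Y)$ is a sum of $\rho$ signs drawn without replacement, with mean at least $\rho/3$. By Hoeffding (1963),

$$\Pr_{x'}(\text{gain}\le2k)\le e^{-\rho/72}\le1/8.\tag{12}$$

**Upward force.** Given $y$ and $R$, let $E=\{Y:x\succ R\cup\{y\}\}$. If $p(E)\le K^{-1/4}$, then $p(E_k)\ge A\,p(E)$. This is immediate when $p(E_k)\ge K^{-1/8}$, and otherwise follows from Lemma A.4 and the choice of $k$. Properties 2 and 4 now give

$$\bar U:=\mathbb E\big[\sigma(z_y-z_x)\mathbf 1\{Y\in E_k,\ Y\text{ regular}\}\big]\ge A(U_x-e^{-\Lambda})-e^{-\Lambda}\ge AU_x/2.$$

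If $Y\in E_k$ and the gain exceeds $2k$, then $x'$ is strictly closer than all of $R\cup\{y\}$ and wins with weight one. By (12), the part of $\bar U$ with gain at most $2k$ has mean at most $\bar U/8$ over $x'$. So $U^+(x',z_x)\ge AU_x/4$ with probability at least $3/4$.

**Downward force.** Suppose $y\succ R\cup\{x'\}$. If the gain is positive, then $y\succ R\cup\{x\}$. In every case, $d(y,Y)\le d(x,Y)+\rho$. Since $\ell/L$ is small, we have $\lambda\le1/288$ in Lemma A.3. Then (6) and (12) give

$$\mathbb E_{x'}U^-(x',z_x)\le U_x+e^{-\Lambda}+e^{-\rho/72}\,U^-_\rho(x,z_x)\le2U_x+3e^{-\Lambda}\le3U_x.$$

So $U^-(x',z_x)\le12U_x$ with probability at least $3/4$.

With probability at least $1/2$, both bounds hold and $U^+(x',z_x)/U^-(x',z_x)\ge81$. The logarithm of this ratio is decreasing and $2$-Lipschitz in the trial logit, and it vanishes at $z_{x'}$. In that case $r(x')\ge9r(x)$. Summing over $T$ gives

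$$\sum_{x\in T}\mathbb E_{x'}\,r(x')\ge9/4.\tag{13}$$

### B.3 Counting Predecessors

A frame $x'$ with $a-\rho$ ones arises from $\binom{L-a+\rho}{\rho}$ frames with $a$ ones, each with probability $1/\binom a\rho$. By property 1, only $a\ge L/2-\xi$ occurs in (13). Since $\xi+\rho\le L/4$, the coefficient of $r(x')$ there is at most

$$\left(\frac{L/2+\xi+\rho}{L/2-\xi-\rho}\right)^{\rho}\le\exp\frac{8\rho(\xi+\rho)}{L}=\exp O\Big(\sqrt{\varepsilon+1/\ell}\Big)\le2.$$

The left side of (13) is therefore at most $2$. This contradiction proves Theorem 4.3. ∎
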